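# Leveraging the Margin to the Global Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause and Singer introduced two leveraging algorithms for a bounded, non-convex loss of the margin, and proved that both converge in value to a stationary point. We determine the cost of reaching the global minimum instead, with no assumption on how the data were generated. If the loss has a global minimizer of norm at most $B$, a randomly anchored version of their additive update comes within $\delta$ of the minimum in time $e^{O(B^2/\sqrt\delta)}$ times the size of the data. The best earlier bound we know of has exponent $\tilde O(B^2/\delta^2)$. We prove that our exponent is optimal up to a constant factor under the gap exponential time hypothesis, for their loss and every fixed rational noise rate. For minimization over a ball, where no unconstrained minimizer need exist, a second algorithm attains the exponent $O(B^2/\delta^{2/3})$. Both algorithms apply to general smooth margin losses.

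## 1. Introduction

We study the training of linear classifiers with a non-convex loss. The input is a sample $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$ with $\mathbf x_i\in\mathbb R^n$, $|\mathbf x_i|\le1$ and $y_i\in\{-1,+1\}$, where $|\cdot|$ is the Euclidean norm. Put $\mathbf z_i=y_i\mathbf x_i$, so that $\mathbf z_i\cdot\lambda$ is the margin of example $i$ under the weight vector $\lambda$. The objective is

$$F(\lambda)=\mathcal L(\lambda)+\frac\kappa2|\lambda|^2,\qquad \mathcal L(\lambda)=\frac1m\sum_{i=1}^m\phi(\mathbf z_i\cdot\lambda),\qquad 0\le\kappa\le1 .$$

To limit the influence of mislabeled examples, Krause and Singer [11] took $\kappa=0$ and the logistic difference loss

$$\phi(z)=\ln(1+e^{-z})-\ln(1+e^{-z-\mu}),\qquad \mu>0. \tag{1}$$

They proved that their algorithms, LLM and LLD, converge in value to a stationary point. This leaves open how far the limit is from the smallest attainable loss.

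In this work we replace stationarity by global optimality. We add to $F$ the mean fourth power of the difference between the current margins and the margins of a random vector, which we call the *anchor*. The sum need not be convex. Nevertheless, it satisfies the gradient inequality of a convex function with respect to every global minimizer of $F$. An anchor that guesses the optimal margins to accuracy $\delta^{1/4}$ therefore makes *every* stationary point $\delta$-optimal. If the minimizer has norm at most $B$, such a coarse guess succeeds with probability $e^{-O(B^2/\sqrt\delta)}$ in any dimension.

The anchored algorithm and our main result, Theorem 2.4, are given in Sec. 2. In Sec. 3 we minimize the loss subject to $|\lambda|\le B$, with exponent $O(B^2/\delta^{2/3})$. In Sec. 4 we prove a conditional lower bound that matches Theorem 2.4. The consequences for generalization are drawn in Sec. 5.

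The closest earlier result is due to Zhang, Lee, Wainwright and Jordan [20]. They use random initialization to minimize any Lipschitz margin loss over a ball, in time $e^{\tilde O(B^2/\delta^2)}\mathrm{poly}(m,n)$. A routine covering argument that uses the second derivative lowers the exponent to $\tilde O(B^2/\delta)$, and both of our bounds improve on this as well. For fitting a ReLU, which is not smooth, there is a conditional lower bound exponential in $1/\delta^2$ [10]. The related problem of minimizing margin errors is treated in [4, 6]. Other work concerns faster convergence to stationary points [5], higher-order local optimality [2], or global convergence under assumptions on the data distribution [14]. The kernel method of [19] competes with the best linear predictor by leaving the class of linear predictors, so it does not minimize $F$.

Several of our tools are borrowed. The control of a third derivative by the second and fourth appears in Fefferman and Phong [8] for non-negative functions, and in Nesterov's quartically regularized methods [16] for convex ones. A gradient inequality relative to a single point is the idea behind star-convexity [17]. The Gaussian shift estimate comes from the standard proof of the dual Sudakov inequality [12]. Quadratic models with cubic error are used for global optimization in low dimension in [9], and the random-sign rounding in Sec. 3 follows [15].

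## 2. An Anchored Model

### 2.1. The Anchored Loss

Let $M$ be the matrix with rows $\mathbf z_i$. For $\mathbf u\in\mathbb R^m$ we use the normalized norms $\|\mathbf u\|_p=(\frac1m\sum_i|u_i|^p)^{1/p}$, which increase with $p$. Throughout, $B\ge1$, $0<\delta\le1$ and $0<\beta\le1/2$. Running times are counted in real arithmetic, with unit cost for a Gaussian draw and for evaluating $\phi$ or a derivative.

We call a loss $\phi\in C^4(\mathbb R)$ *admissible* if $\phi\ge0$, $\phi(0)\le1$, and its first four derivatives are at most 1 in absolute value. Sections 2 and 3 apply to every admissible loss.

The loss (1) is admissible for every $\mu$. Indeed, put $\sigma=1/(1+e^{-z})$ and $q=\sigma(1-\sigma)$. The first four derivatives of $\ln(1+e^{-z})$ are $\sigma-1$, $q$, $q(1-2\sigma)$ and $q(1-6q)$, and each ranges over an interval of length at most 1.

For an anchor $\mathbf a\in\mathbb R^n$ define

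$$A(\lambda)=\|M(\lambda-\mathbf a)\|_4^4,\qquad \Psi(\lambda)=F(\lambda)+A(\lambda).$$

### 2.2. Combining Leveraging Updates with Random Anchors

The parallel version of LLD weights each example by minus the derivative of the loss at its margin, and moves each coordinate in proportion to the weighted sum of its feature. We apply this rule to $\Psi$, which adds one cubic term to each weight, and repeat with independent anchors. The algorithm is given in Fig. 1.

> **Anchored Leveraging** $(M,\kappa,B,\delta,\beta)$
>
> Set $\rho=(\delta/12)^{1/4}$, $\Lambda=64B^2$ and $T=\lceil\Lambda B^2/\delta\rceil$.
>
> Repeat $\lceil 2e^{B^2\sqrt{3/\delta}}\ln(1/\beta)\rceil$ times:
>
> 1. Draw $\mathbf a\sim N(0,\rho^2I)$. Skip this run if $\|M\mathbf a\|_4>2B$.
> 2. Set $\lambda_0=0$. For $t=0,\dots,T-1$:
>    - $q_i=-\phi'(\mathbf z_i\cdot\lambda_t)-4\big(\mathbf z_i\cdot(\lambda_t-\mathbf a)\big)^3$ for all $i$
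>    - $W_j=\frac1m\sum_iM_{ij}q_i-\kappa\lambda_{t,j}$ for all $j$
>    - $\lambda_{t+1}=\lambda_t+\mathbf W/\Lambda$
> 3. Keep $\lambda_T$ if $|\lambda_T|\le3B$.
>
> Return the kept vector with the smallest $F$, or $0$ if none was kept.

*Figure 1. The anchored leveraging algorithm.*

### 2.3. Convergence Analysis

The analysis has three parts. We first prove the gradient inequality. We then show that a run with a good anchor succeeds, and finally we bound the probability of drawing a good anchor.

**Lemma 2.1:** *Let $\lambda^*$ be a global minimizer of $F$. For every anchor and every $\lambda$,*

$$\Psi(\lambda)-\Psi(\lambda^*)\le\nabla\Psi(\lambda)\cdot(\lambda-\lambda^*). \tag{2}$$

*In particular, every stationary point $\lambda$ of $\Psi$ satisfies $F(\lambda)\le F(\lambda^*)+A(\lambda^*)$.*

**Proof:** Put $\mathbf v=\lambda-\lambda^*$, $K=\|M\mathbf v\|_4^4$ and $f(t)=F(\lambda^*+t\mathbf v)-F(\lambda^*)$. Then $f\ge0$, $f(0)=f'(0)=0$ and $|f''''|\le K$. By Taylor's theorem,

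$$f(t)=c_2t^2+c_3t^3+R(t),\qquad |R(t)|\le Kt^4/24,\qquad |R''(t)|\le Kt^2/2 .$$

The inequality $f(2)\ge0$ gives $-(c_2+2c_3)\le R(2)/4\le K/6$. Hence

$$f(1)-f'(1)=-(c_2+2c_3)-\int_0^1tR''(t)\,dt\le\frac K6+\frac K8\le\frac K3 .$$

In terms of $F$, this says

$$F(\lambda)-F(\lambda^*)\le\nabla F(\lambda)\cdot\mathbf v+K/3. \tag{3}$$

The anchor pays for the last term. For all real $s$ and $t$,

$$s^4-t^4-4t^3(s-t)-\tfrac13(s-t)^4=\tfrac23(s-t)^2(s+2t)^2\ge0 .$$

Take $s=\mathbf z_i\cdot(\lambda^*-\mathbf a)$ and $t=\mathbf z_i\cdot(\lambda-\mathbf a)$, and average over $i$. This yields

$$A(\lambda)-A(\lambda^*)\le\nabla A(\lambda)\cdot\mathbf v-K/3. \tag{4}$$

Adding (3) and (4) proves (2). The last claim follows from $F\le\Psi$. ∎

**Lemma 2.2:** *Let $\lambda^*$ be a global minimizer of $F$ with $|\lambda^*|\le B$. A run whose anchor satisfies $A(\lambda^*)\le\delta/2$ produces a kept vector with $F(\lambda_T)\le F(\lambda^*)+\delta$.*

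**Proof:** We have $\|M\mathbf a\|_4\le B+(\delta/2)^{1/4}\le2B$. So the run is not skipped, and $\Psi(0)\le17B^4$. On the set $\{\Psi\le\Psi(0)\}$ we have $A\le17B^4$, because $F\ge0$. On this set, therefore,

$$\nabla^2\Psi(\lambda)\preceq\big(2+12\|M(\lambda-\mathbf a)\|_2^2\big)I\preceq\big(2+12\sqrt{17}B^2\big)I\preceq\Lambda I .$$

Suppose that $\lambda_t$ lies in this set, and note that $\mathbf W=-\nabla\Psi(\lambda_t)$. If $\mathbf W\ne0$, the function $s\mapsto\Psi(\lambda_t+s\mathbf W)$ initially decreases. The Hessian bound applies until it first returns to its initial value. By Taylor's theorem this cannot happen before $s=2/\Lambda$. Thus

$$\Psi(\lambda_{t+1})\le\Psi(\lambda_t)-\frac{|\mathbf W|^2}{2\Lambda},$$

and by induction this holds for all $t$. Combining it with (2), we get

$$\Psi(\lambda_{t+1})-\Psi(\lambda^*)\le-\mathbf W\cdot(\lambda_t-\lambda^*)-\frac{|\mathbf W|^2}{2\Lambda}
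=\frac\Lambda2\Big(|\lambda_t-\lambda^*|^2-|\lambda_{t+1}-\lambda^*|^2\Big). \tag{5}$$

Summing over $t$ and using the monotonicity of $\Psi(\lambda_t)$ gives

$$F(\lambda_T)\le\Psi(\lambda_T)\le F(\lambda^*)+A(\lambda^*)+\frac{\Lambda B^2}{2T}\le F(\lambda^*)+\delta .$$

Since $\Psi\ge F(\lambda^*)$ everywhere, the left side of (5) is at least $-\delta/2$. Summing again gives $|\lambda_T-\lambda^*|^2\le B^2+T\delta/\Lambda\le3B^2$. Hence $|\lambda_T|\le3B$. ∎

**Lemma 2.3:** *For every $\lambda^*\in\mathbb R^n$ and $\rho>0$, a vector $\mathbf a\sim N(0,\rho^2I)$ satisfies*

$$P\big(\|M(\mathbf a-\lambda^*)\|_4^4\le6\rho^4\big)\ge\tfrac12e^{-|\lambda^*|^2/(2\rho^2)} .$$

**Proof:** Let $\mathcal K=\{\mathbf v:\|M\mathbf v\|_4^4\le6\rho^4\}$. Since $\mathbf E\|M\mathbf a\|_4^4\le3\rho^4$, Markov's inequality gives $P(\mathbf a\in\mathcal K)\ge1/2$. By a shift of the Gaussian density and the symmetry of $\mathcal K$,

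$$P(\mathbf a\in\lambda^*+\mathcal K)=e^{-|\lambda^*|^2/(2\rho^2)}\,\mathbf E\big[\mathbf 1_{\mathcal K}(\mathbf a)\cosh(\mathbf a\cdot\lambda^*/\rho^2)\big].$$

The lemma follows from $\cosh\ge1$. ∎

**Theorem 2.4:** *Let $\phi$ be admissible, and suppose that $F$ has a global minimizer of norm at most $B$. With probability at least $1-\beta$, anchored leveraging returns $\hat\lambda$ with*

$$F(\hat\lambda)\le\min_{\lambda\in\mathbb R^n}F(\lambda)+\delta\qquad\text{and}\qquad|\hat\lambda|\le3B .$$

*Its running time is $O\big(mn\,B^4\delta^{-1}\,e^{B^2\sqrt{3/\delta}}\,\ln(1/\beta)\big)$.*

**Proof:** The choice of $\rho$ gives $6\rho^4=\delta/2$ and $1/(2\rho^2)=\sqrt{3/\delta}$. By Lemma 2.3, each run meets the condition of Lemma 2.2 with probability at least $\frac12e^{-B^2\sqrt{3/\delta}}$. The probability that no run does is at most $\beta$. Each run takes $O(mnT)$ operations. ∎

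Take the loss (1) with $\kappa=0$. The convergence proofs in [11] do not depend on the starting point, and neither LLD nor LLM with a fixed noise rate ever increases the loss. When started at $\hat\lambda$, they keep their original guarantee, and their limiting value is now within $\delta$ of the global minimum.

## 3. A Norm-Constrained Model

A global minimizer always exists when $\kappa>0$. It may fail to exist when $\kappa=0$, for instance on separable data. We therefore also consider minimizing $\mathcal L$ over the ball $|\lambda|\le B$, which is the problem studied in [20]. Lemma 2.1 does not apply here, since it uses a vanishing gradient and a comparison point that may lie outside the ball. Instead we search for an approximate stationary point of a quadratic model centered at the anchor.

Append a feature that is zero on every example. Minimization over the original ball is then the same as minimization over the sphere $|\lambda|=B$. In this section $\kappa$ denotes a guess of the Lagrange multiplier. Put

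$$r=(\delta/30)^{1/3},\qquad \Sigma=\frac1mM^\top M+\frac{r^2}{B^2}I,$$

and let $|\mathbf v|_\Sigma=(\mathbf v^\top\Sigma\mathbf v)^{1/2}$, with dual norm $|\mathbf v|_*=(\mathbf v^\top\Sigma^{-1}\mathbf v)^{1/2}$. Let $Q$ be the second-order Taylor polynomial of $\mathcal L$ at $\mathbf a$, and define

$$\mathbf g(\lambda)=\nabla Q(\lambda)+\kappa\lambda,\qquad J(\lambda)=\|M(\lambda-\mathbf a)\|_4^4+|\mathbf g(\lambda)|_*^2 .$$

The map $\mathbf g$ is affine, so $J$ is convex.

To find a point on the sphere with small $J$, we optimize over the mean $\mathbf u$ and second moment $X$ of a random vector $\lambda$:

$$\text{minimize}\quad \hat J(\mathbf u,X)=\frac1m\sum_i\Big(\mathbf E\big(\mathbf z_i\cdot(\lambda-\mathbf a)\big)^2\Big)^2+\mathbf E|\mathbf g(\lambda)|_*^2
\quad\text{subject to}\quad X\succeq\mathbf u\mathbf u^\top,\ \operatorname{tr}X=B^2. \tag{6}$$

Each expectation is an affine function of $(\mathbf u,X)$. Thus (6) is a convex program over a compact set, and it can be solved to accuracy $r^4$ in polynomial time. The algorithm is given in Fig. 2.

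> **Constrained Anchoring** $(M,B,\delta,\beta)$
>
> Draw $\lceil4e^{12B^2/\delta^{2/3}}\ln(1/\beta)\rceil$ independent anchors from $N(0,\rho^2I)$, where $6\rho^4=r^4$.
>
> For each anchor and each integer multiple $\kappa$ of $r^3/B^2$ in $[-2,2]$:
>
> 1. Solve (6) to within $r^4$.
> 2. Write $X-\mathbf u\mathbf u^\top=\sum_k\mathbf w_k\mathbf w_k^\top$ with orthogonal vectors $\mathbf w_k$.
> 3. Set $\mathbf w=\sum_k\pm\mathbf w_k$, with independent uniform signs.
> 4. Keep a point of norm $B$ on the segment $[\mathbf u-\mathbf w,\mathbf u+\mathbf w]$.
>
> Return the kept point with the smallest $\mathcal L$, without the appended coordinate.

*Figure 2. The algorithm for the ball.*

Step 4 is always possible. We have $|\mathbf u|^2+|\mathbf w|^2=B^2$, so the midpoint has norm at most $B$ and one endpoint has norm at least $B$.

**Theorem 3.1:** *Let $\phi$ be admissible. On every sample, with probability at least $1-\beta$, the algorithm of Fig. 2 returns $\hat\lambda$ with $|\hat\lambda|\le B$ and*

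$$\mathcal L(\hat\lambda)\le\min_{|\lambda|\le B}\mathcal L(\lambda)+\delta .$$

*Its running time is $e^{12B^2/\delta^{2/3}}\,\mathrm{poly}(m,n,B,1/\delta)\ln(1/\beta)$.*

**Proof:** Let $\lambda^*$ minimize $\mathcal L$ on the sphere. Then $\nabla\mathcal L(\lambda^*)+\kappa^*\lambda^*=0$ for some $\kappa^*$, and $|\kappa^*|\le1$ because $|\nabla\mathcal L|\le1$. Fix a grid value with $|\kappa-\kappa^*|\le r^3/(2B^2)$. By Lemma 2.3, an anchor satisfies $\|M(\mathbf a-\lambda^*)\|_4\le r$ with probability at least

$$\tfrac12e^{-\sqrt6B^2/(2r^2)}\ge\tfrac12e^{-12B^2/\delta^{2/3}} .$$

It suffices to show that such an anchor yields a $\delta$-optimal point with probability at least $1/2$.

We first bound the value of (6). Taylor's theorem for $\phi'$ gives $\nabla Q(\lambda^*)-\nabla\mathcal L(\lambda^*)=\frac1mM^\top\zeta$, where $|\zeta_i|\le\frac12(\mathbf z_i\cdot(\lambda^*-\mathbf a))^2$. Since $\|M\mathbf v\|_2\le|\mathbf v|_\Sigma$ for all $\mathbf v$, this vector has dual norm at most $\|\zeta\|_2\le r^2/2$. Also,

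$$|(\kappa-\kappa^*)\lambda^*|_*\le|\kappa-\kappa^*|B^2/r\le r^2/2 .$$

Hence $|\mathbf g(\lambda^*)|_*\le r^2$. The point mass at $\lambda^*$ is feasible for (6) with value at most $2r^4$, so the computed solution has $\hat J\le3r^4$.

We next analyze the rounding. Each of the vectors $\mathbf u\pm\mathbf w$ has mean $\mathbf u$ and second moment $X$. A constant plus a linear combination of independent signs has fourth moment at most three times the square of its second moment. Therefore

$$\mathbf E\big[J(\mathbf u+\mathbf w)+J(\mathbf u-\mathbf w)\big]\le6\hat J\le18r^4 .$$

By convexity of $J$ and Markov's inequality, the kept point $\lambda$ has $J(\lambda)\le81r^4$ with probability at least $1/2$. In that case

$$\|M(\lambda-\mathbf a)\|_4\le3r,\qquad|\mathbf g(\lambda)|_*\le9r^2,\qquad|\lambda-\lambda^*|_\Sigma^2\le(4r)^2+4r^2\le25r^2 .$$

The function $Q$ is quadratic and $|\lambda|=|\lambda^*|$, so

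$$Q(\lambda)-Q(\lambda^*)=\tfrac12\big(\mathbf g(\lambda)+\mathbf g(\lambda^*)\big)\cdot(\lambda-\lambda^*)\le25r^3 .$$

Finally, $|\mathcal L(\mathbf v)-Q(\mathbf v)|\le\frac16\|M(\mathbf v-\mathbf a)\|_4^3$ for every $\mathbf v$. The errors at $\lambda$ and $\lambda^*$ total at most $28r^3/6$. Thus $\mathcal L(\lambda)-\mathcal L(\lambda^*)\le30r^3=\delta$. ∎

## 4. A matching lower bound

Theorem 2.4 uses four derivatives, whereas the loss (1) is analytic. In this section we show that further smoothness does not improve the exponent.

Fix a rational noise rate $\epsilon\in(0,1/2)$, and let $\phi$ be the loss (1) with $\mu=\ln\frac{1-\epsilon}{\epsilon}$. As observed in [11], it is the logistic mixture loss up to a constant:

$$\phi(z)=\ln(1-\epsilon)-\ln p(z),\qquad p(z)=\tfrac12\big(1+\nu\tanh(z/2)\big),\qquad\nu=1-2\epsilon .$$

Direct calculation gives $0\le\phi\le\mu$, $\phi'<0$, and

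$$\phi(-\mu-z)=\mu-\phi(z). \tag{7}$$

The randomized gap exponential time hypothesis, Gap-ETH [7, 13], concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses. The linear-size approximation-preserving reductions to bounded-degree Max-Cut [18, 1] give the following consequence, which is all we use.

**(H)** *There are constants $D,\gamma,c_1>0$ such that no randomized algorithm running in time $O(2^{c_1N})$ finds, with probability $2/3$ on every $N$-vertex graph of maximum degree $D$, a cut within $\gamma N$ edges of the maximum.*

Below, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and $D$ and may change from line to line. We first build from $\phi$ a double well whose two minima are arbitrarily close together. Define

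$$U(t)=\tfrac12\big(\phi(t)+\phi(-t)\big)-\phi(0)=-\tfrac12\ln\big(1-\nu^2\tanh^2(t/2)\big).$$

This function is even, bounded, and increasing in $|t|$, with $U(0)=0$, $U''(0)>0$ and $|U'(t)|\le|t|$.

**Lemma 4.1:** *For every sufficiently small $r>0$ there is $\theta\in[1,2]$ such that $V(t)=4U(t/2)-\theta U(t)$ satisfies*

$$V(t)-V(\sqrt r)\ge c\min\{(t^2-r)^2,1\}\qquad\text{for all }t .$$

**Proof:** Put $G(x)=U(\sqrt x)$. This is smooth on $[0,\infty)$ because $U$ is even and analytic. With $\tau=\tanh(t/2)$,

$$G'(t^2)=\frac{\nu^2}4\cdot\frac\tau t\cdot\frac{1-\tau^2}{1-\nu^2\tau^2}.$$

The last two factors are positive and strictly decreasing for $t>0$, so $G$ is strictly concave. Expanding them at zero shows that $G''(0)<0$.

Let $G_0(x)=4G(x/4)-G(x)$. It is positive for $x>0$ by strict concavity, it tends to $3G(\infty)>0$, and $G_0''(0)=-\frac34G''(0)>0$. Hence there is $x_0>0$ with $G_0''\ge c$ on $[0,x_0]$ and $G_0\ge c$ on $[x_0,\infty)$.

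Take $\theta=G'(r/4)/G'(r)\in[1,1+Cr]$ and $G_r(x)=4G(x/4)-\theta G(x)$. Then $G_r'(r)=0$. For small $r$ we have $G_r''\ge c/2$ on $[0,x_0]$, and $G_r(x)-G_r(r)\ge c-Cr\ge c/2$ for $x\ge x_0$. The lemma follows, since $V(t)=G_r(t^2)$. ∎

The negative coefficient in $V$ cannot be the weight of an example. We realize it through (7), using one extra feature that shifts margins by $-\mu$.

**Theorem 4.2:** *Assume randomized Gap-ETH. There are $c_0,\delta_0>0$, depending on $\epsilon$, for which no randomized algorithm does the following in time $2^{c_0B^2/\sqrt\delta}\,\mathrm{poly}(m,n)$: given a sample on which $\mathcal L$ has a global minimizer of norm at most $B$, find with probability $2/3$ a vector $\lambda$, of any norm, with $\mathcal L(\lambda)\le\min\mathcal L+\delta$.*

*This remains true if $B$ is fixed at any value at least $3(\mu+1)$, or if $\delta$ is fixed at any value at most $\delta_0$.*

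**Proof:** Take a graph with $N$ vertices, edge set $E$ and maximum degree $D$. Let $\omega>0$ be a sufficiently small constant depending on $\epsilon$, $D$ and $\gamma$. Define $r$ by $\omega^3r^2=4\delta$. We take $\delta_0$ small enough that $r\le1$ and Lemma 4.1 applies.

*The weighted sample.* Write $\lambda=(2b,2t_1,\dots,2t_N)$, and define

$$w(b,t)=4U(t/2)+\tfrac\theta2\big(\phi(-b+t)+\phi(-b-t)\big),\qquad P_\alpha(b)=\alpha\phi(2b)+(1-\alpha)\phi(-2b),$$

$$H(\lambda)=P_\alpha(b)+\frac\omega N\sum_jw(b,t_j)+\frac{\omega^2r}N\sum_{ij\in E}U(t_i+t_j),$$

where $\alpha\in(0,1)$ is chosen below. Up to an additive constant, $H$ is a positively weighted sum of the losses of the $O(N)$ examples

$$\pm\mathbf e_0,\qquad\pm\tfrac14\mathbf e_j,\qquad\tfrac12(-\mathbf e_0\pm\mathbf e_j),\qquad\pm\tfrac12(\mathbf e_i+\mathbf e_j).$$

All of them have norm at most 1, and their total weight $Z$ lies in $[1,2]$. We measure the distance from the intended solutions by

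$$\xi=\min\{|b-\mu|,1\},\qquad d_j=\min\{|t_j^2-r|,1\},\qquad d=\Big(\frac1N\sum_jd_j^2\Big)^{1/2} .$$

*The extra feature.* For $\alpha_0=p(2\mu)$, the difference $P_{\alpha_0}(b)-P_{\alpha_0}(\mu)$ is the relative entropy between Bernoulli laws with means $p(2\mu)$ and $p(2b)$. By Pinsker's inequality it is at least $c\xi^2$.

Let $\Pi(b)=P_\alpha(b)+\omega w(b,\sqrt r)$. The derivative $P_\alpha'(\mu)$ is affine in $\alpha$ with non-zero slope, so we can choose $\alpha=\alpha_0+O(\omega)$ with $\Pi'(\mu)=0$. The function $\Pi-P_{\alpha_0}$ and its second derivative are then uniformly $O(\omega)$, and its first derivative vanishes at $\mu$. For small $\omega$ it follows that

$$\Pi(b)-\Pi(\mu)\ge c\xi^2. \tag{8}$$

*The vertices.* By (7), $w(\mu,t)$ equals $V(t)$ plus a constant. The function $h(t)=w(b,t)-w(\mu,t)$ is even and satisfies $|h|,|h''|\le C\xi$. Thus $|h'(t)|\le C\xi|t|$, and $|h(t_j)-h(\sqrt r)|\le C\xi d_j$. Lemma 4.1 now gives

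$$w(b,t_j)-w(b,\sqrt r)\ge cd_j^2-C\xi d_j. \tag{9}$$

*The edges.* Consider the cut given by the signs of the $t_j$, counting zero as positive. Let $k(\lambda)$ be the number of uncut edges. Note that $\min\{|t_j|,\sqrt r\}\ge\sqrt r-d_j/\sqrt r$. Since $U$ increases on $[0,\infty)$ and $U'\le2\sqrt r$ on $[0,2\sqrt r]$, every uncut edge satisfies

$$U(t_i+t_j)\ge U(2\sqrt r)-2(d_i+d_j). \tag{10}$$

The other edges contribute non-negative terms.

*Near-minimizers encode good cuts.* Put $\Gamma=\omega^2rU(2\sqrt r)$, so that $c\omega^2r^2\le\Gamma\le2\omega^2r^2$. Summing (8), (9) and (10), we obtain

$$H(\lambda)-\Pi(\mu)\ge c\xi^2+c\omega d^2-C\omega\xi d-C\omega^2rd+\Gamma k(\lambda)/N .$$

For small $\omega$, the inequality of arithmetic and geometric means turns this into

$$H(\lambda)-\Pi(\mu)\ge c(\xi^2+\omega d^2)+\Gamma k(\lambda)/N-C\omega^3r^2. \tag{11}$$

If $b=\mu$ and every $t_j=\pm\sqrt r$, then $H(\lambda)-\Pi(\mu)=\Gamma k(\lambda)/N$ exactly. Let $k^*\le DN$ be the least possible number of uncut edges. By (11), every $\lambda$ with $H(\lambda)\le\inf H+4\delta$ satisfies

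$$k(\lambda)\le k^*+C\omega N\le k^*+\gamma N,\qquad\xi\le C\omega<1,\qquad d\le C\sqrt\omega\,r\le r. \tag{12}$$

Suppose further that $H(\lambda)\le\inf H+\delta/N$. Then $d_j<1$ for every $j$. Otherwise, by (9) and (12), resetting $t_j$ to $\sqrt r$ would lower $H$ by at least $(c\omega-C\omega^2)/N$, which exceeds $\delta/N$.

*Removing the weights.* Put $\eta=\delta/(10N)$. Because $\phi$ is bounded, we can round the weights and repeat examples to get a sample of size $\mathrm{poly}(N,1/\delta)$ whose loss $\mathcal L$ is uniformly within $\eta$ of $H/Z$ plus a constant. This takes polynomial time.

Every point of the closed set $\{\mathcal L\le\inf\mathcal L+\eta\}$ has $H\le\inf H+6\eta\le\inf H+\delta/N$. It therefore satisfies (12) and has all $d_j<1$, which implies

$$|\lambda|^2\le4(\mu+1)^2+4N(r+d)\le4(\mu+1)^2+8Nr .$$

So $\mathcal L$ attains its infimum. The minimizer has norm at most $B$ whenever

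$$B\ge3(\mu+1)\qquad\text{and}\qquad B^2/\sqrt\delta\ge32\,\omega^{-3/2}N. \tag{13}$$

Moreover, any $\delta$-optimal point of $\mathcal L$ has $H\le\inf H+2(\delta+2\eta)\le\inf H+4\delta$. By (12), its signs give a cut within $\gamma N$ edges of the maximum.

Finally, fix either $B$ or $\delta$ as in the statement. For large $N$ we can choose the other parameter so that (13) holds, $\delta\le\delta_0$, and $B^2/\sqrt\delta\le64\,\omega^{-3/2}N$. In both cases the sample has size $\mathrm{poly}(N)$. An algorithm with a small enough $c_0$ would contradict (H). ∎

Theorems 2.4 and 4.2 identify the exponent of the unconstrained problem as $\Theta(B^2/\sqrt\delta)$. Theorem 4.2 also applies to minimization over the ball. For that problem a gap remains: the optimal power of $1/\delta$ lies between $1/2$ and $2/3$.

## 5. Generalization analysis

The generalization bound in [11] is stated in terms of the empirical loss of whichever vector the algorithm finds. Global optimization lets us replace this term by the best expected loss in the class. Suppose that the examples are drawn independently from a distribution $\mathcal D$ with $|\mathbf x|\le1$, and write $\mathcal L_{\mathcal D}(\lambda)=\mathbf E\,\phi(y\,\lambda\cdot\mathbf x)$.

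We use the standard Rademacher bound for linear classes and 1-Lipschitz losses [3]. There is an absolute constant $C$ such that, with probability at least $1-\beta$,

$$\sup_{|\lambda|\le3B}|\mathcal L(\lambda)-\mathcal L_{\mathcal D}(\lambda)|\le CB\sqrt{\ln(2/\beta)/m}. \tag{14}$$

**Corollary 5.1:** *Let $\phi$ be the loss (1), and let $\hat\lambda$ be the output of Fig. 2. With probability at least $1-2\beta$,*

$$\phi(0)\,P(y\,\hat\lambda\cdot\mathbf x\le0)\le\mathcal L_{\mathcal D}(\hat\lambda)\le\min_{|\lambda|\le B}\mathcal L_{\mathcal D}(\lambda)+\delta+2CB\sqrt{\frac{\ln(2/\beta)}m}.$$

*The same holds for the output of Fig. 1 with $\kappa=0$, except on samples for which $\mathcal L$ has no global minimizer of norm at most $B$.*

**Proof:** The first inequality holds because $\phi$ is non-negative and decreasing. For the second, let $\lambda^\circ$ minimize $\mathcal L_{\mathcal D}$ over the ball. Theorem 3.1 or Theorem 2.4 gives $\mathcal L(\hat\lambda)\le\mathcal L(\lambda^\circ)+\delta$ and $|\hat\lambda|\le3B$. Now apply (14) at $\hat\lambda$ and at $\lambda^\circ$. ∎
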